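\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\IJ}{\mathbb I_n^{\mathcal J}}
\newcommand{\fin}{\hfill$\diamond$}

\title{\LARGE\bf Finite-Horizon Observability of Fractional-Order Networks:\\ An Exact Rank Formula for Generic Orders and Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which sensors make a discrete-time fractional-order network with $n$ states observable from a prescribed number $K$ of samples. For every coupling matrix and every output matrix, we give a formula for the rank of the observability matrix that holds for almost all orders and node gains. For rational data, it can be evaluated in deterministic polynomial time. No other linear memory law at the nodes, even a time-varying one, gives a larger rank.

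For a structured network with any zero pattern and dedicated sensors, we deduce that, for almost all orders, the generic rank equals a maximum flow in a time-expanded graph. This corrects the finite-horizon criterion of Pequito, Bogdan and Pappas. In the same setting, we obtain a sensor placement that is within a factor $1+\ln K$ of the minimum, and is minimum when $K\ge n$. Unless P${}={}$NP, no polynomial-time algorithm achieves a factor $(1-\varepsilon)\ln n$. Two examples show that the rank formula needs genericity of both the orders and the gains.
\end{abstract}

\section{INTRODUCTION}

Neural activity often depends on its own distant past~\cite{Lundstrom}. Fractional-order models describe this memory with one number per state, its \emph{order}, and they have been fitted to electroencephalographic recordings with a different order for each channel~\cite{PBP,Gupta}. Probes can be invasive, and a state estimate is useful only if it arrives in time. One therefore wants few sensors that determine the state from a prescribed number of samples.

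Pequito, Bogdan and Pappas~\cite{PBP} posed this problem for structured systems, in which only the zero pattern of the coupling matrix is known. Their Theorem~3 characterizes structural observability at time $K$ by an accessibility condition and a generic rank condition. Their Theorem~4 derives a polynomial-time minimum placement from it. For a prescribed number of samples, however, these conditions are not sufficient. If all couplings are present, a single sensor satisfies both, although it cannot determine $n$ unknowns from fewer than $n$ samples. An exact criterion must account for congestion, both at the sensors and inside the network.

Later work on fractional-order systems followed two routes. When all parameters are known numerically, minimum sensor selection is NP-hard, and submodularity of the rank leads to greedy algorithms~\cite{Xue,Gupta}. For structured systems, Reed et al.~\cite{Reed} treat the dual actuation problem with a deadline by graph partitioning, following the time-invariant treatment in~\cite{Tradeoffs}. Finite horizons are difficult even without memory. Disjoint paths in a time-expanded graph give the generic rank when the weights may vary in time, but Poljak~\cite{Poljak} showed that constant weights can give a smaller rank. The most recent work that we know is by Han, Cheng and Zhang~\cite{Han}. They recall the result of Zhang et al.\ that the cactus condition used in earlier placements is not necessary, and they note that an exact graph characterization is lacking. They also prove that dedicated placement for time-invariant systems is NP-hard for each fixed horizon of at least three. We show that fractional-order systems with generic orders do admit an exact characterization. \hfill$\circ$

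\textbf{Main Contribution:} For every numerical coupling matrix, output matrix and horizon, we determine the rank of the observability matrix for almost all orders and node gains (Theorem~\ref{thm:rank}). The key step is that one order and one gain per node achieve the same rank as an arbitrary causal memory at that node (Lemma~\ref{lem:replace}). For every zero pattern and almost all orders, this gives a maximum-flow criterion for structural observability with dedicated sensors (Theorem~\ref{thm:flow}). It requires no self-loops and also holds for symmetric weights. We then show that the best polynomial-time approximation factor for the resulting placement problem is asymptotically $\ln n$, unless P${}={}$NP (Theorems~\ref{thm:alg} and~\ref{thm:hard}).

Section~\ref{sec:problem} states the problems, and Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:main} contains the new results and their proofs. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusions} lists what remains open.

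\section{Problem Statement}\label{sec:problem}

Let $\cV=\{1,\ldots,n\}$. We consider the system
\begin{equation}\label{eq:system}
\Delta^{\alpha_i}x^i_{k+1}=\gamma_i\,(Ax_k)_i\quad(i\in\cV,\ k\ge0),\qquad y_k=Cx_k,
\end{equation}
where $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{p\times n}$, and
\[
\Delta^{a}x_k=\sum_{j=0}^{k}\psi(a,j)\,x_{k-j},\qquad \psi(a,j)=(-1)^j\binom aj .
\]
The \emph{orders} $\alpha_i$ and the \emph{gains} $\gamma_i$ are positive, and we write $\Gamma=\diag(\gamma)$. The Gr\"unwald--Letnikov discretization with step $h$ has $\gamma_i=h^{\alpha_i}$. Unit gains give the standard model of~\cite{Guermah,Gupta}. \emph{Dedicated sensors} at $\cJ\subseteq\cV$ correspond to $C=\IJ$, the rows of the identity matrix indexed by $\cJ$. For $K\ge1$, the system is \emph{$K$-observable} if $y_0,\ldots,y_{K-1}$ determine $x_0$.

A \emph{pattern} $\bar A\in\{0,\star\}^{n\times n}$ has as its \emph{realizations} the real matrices that vanish wherever $\bar A$ does. Gains can be absorbed into a realization, so for patterns we always take $\Gamma=\mathbb I_n$. The pair $(\bar A,\cJ)$ is \emph{structurally $K$-observable at $\alpha$} if some realization is $K$-observable with $C=\IJ$. We address two problems.

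\noindent$\mathcal P_1$ Given $\bar A$ and $K$, find a smallest $\cJ$ such that $(\bar A,\cJ)$ is structurally $K$-observable at almost every $\alpha$.

\noindent$\mathcal P_2$ Given a rational matrix $A$ and $K$, find a smallest $\cJ$ such that~\eqref{eq:system} with $C=\IJ$ is $K$-observable for almost every $(\alpha,\gamma)$.

Problem $\mathcal P_1$ is the placement problem of~\cite{PBP} for generic orders. That paper uses the letter $A$ for the lag-zero matrix, which is $A+\diag(\alpha)$ in our notation. The two conventions describe the same systems when the diagonal of the pattern is free. In $\mathcal P_2$, the couplings may satisfy arbitrary algebraic relations.

\section{PRELIMINARIES AND TERMINOLOGY}\label{sec:prelim}

We write $M[R,S]$ for the submatrix of $M$ with rows $R$ and columns $S$, and $M[\,\cdot\,,S]$ when all rows are kept. An empty matrix has rank zero, and an empty determinant equals one.

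The solution of~\eqref{eq:system} is $x_k=G_kx_0$, where
\[
G_0=\mathbb I_n,\qquad G_{k+1}=\Gamma AG_k-\sum_{j=1}^{k+1}\diag\big(\psi(\alpha_1,j),\ldots,\psi(\alpha_n,j)\big)\,G_{k+1-j}.
\]
Hence the system is $K$-observable exactly when the \emph{observability matrix}
\[
\cO_K=[(CG_0)^\intercal\ \cdots\ (CG_{K-1})^\intercal]^\intercal
\]
has rank $n$~\cite{Guermah}. Its entries are polynomials in $(A,C,\alpha,\gamma)$ with rational coefficients. We denote by $L(a)$ the $K\times K$ lower triangular matrix with entries $L(a)_{ts}=\psi(a,t-s)$ for $0\le s\le t\le K-1$.

The \emph{state digraph} $\cD=(\cV,\cE)$ of a matrix or pattern has an edge $(v,u)$ when the entry in row $u$ and column $v$ is nonzero. A strongly connected component (SCC) is \emph{terminal} if no edge leaves it.

\begin{definition}
The \emph{time-expanded digraph} $\cD_K$ has vertex set $\cV\times\{0,\ldots,K-1\}$. It has an edge from $(v,t)$ to $(u,t+1)$ whenever $(v,u)\in\cE$ or $u=v$. Let $\lambda_K(\cJ)$ be the largest number of vertex-disjoint paths from $\cV\times\{0\}$ to $\cJ\times\{0,\ldots,K-1\}$. A single vertex counts as a path. \fin
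\end{definition}

The number $\lambda_K(\cJ)$ is a maximum flow with unit vertex capacities. By Menger's theorem, it is also the smallest size of a \emph{separator}, that is, a vertex set meeting all such paths.

We need the K\"onig--Egerv\'ary theorem for mixed matrices.

\begin{lemma}[{\cite[Sec.~4.2]{Murota}}]\label{lem:mixed}
Let $M_0$ be a real matrix with row set $\mathcal R$. Let $\Theta$ be a matrix of the same size whose nonzero entries are distinct indeterminates. Then
\[
\dim\ker(M_0+\Theta)=\max\big\{|X|-|\mathcal R\setminus R|-\rank M_0[R,X]\ :\ \Theta[R,X]=0\big\},
\]
where $R$ ranges over sets of rows and $X$ over sets of columns. For rational $M_0$, this number can be computed in deterministic polynomial time. \fin
\end{lemma}

The next fact is the determinant behind P\'olya's theorem on two-point interpolation~\cite{Polya}. It also follows from Aitken's formula for skew tableaux~\cite[Sec.~7.16]{Stanley}. We recall a short proof.

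\begin{lemma}\label{lem:polya}
Let $I,H\subseteq\{0,\ldots,K-1\}$ have equal size and satisfy
\begin{equation}\label{eq:polya}
|I\cap[0,t]|\le|H\cap[0,t]|\qquad(0\le t\le K-1).
\end{equation}
Then $\det[1/(i-j)!]_{i\in I,\,j\in H}>0$, where $1/m!=0$ for $m<0$. \fin
\end{lemma}

\begin{IEEEproof}
The determinant is a minor of $\exp N$, where $Ne_t=e_{t+1}$ and $Ne_{K-1}=0$. On the exterior power of degree $|H|$, the matrix $\exp N$ acts as $\exp\widehat N$. Here $\widehat N$ sends the basis vector of a set to the sum of the basis vectors obtained by moving one element up by one to a free position. Thus the determinant is $1/d!$ times the number of ways to turn $H$ into $I$ in $d=\sum_{i\in I}i-\sum_{j\in H}j$ moves. By~\eqref{eq:polya}, each element of $H$ is at most the element of $I$ in the same position of the increasing order. Moving the largest element first, then the next largest, and so on, gives one such way.
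\end{IEEEproof}

Finally, we use two results on covering problems.

\begin{lemma}[\cite{Wolsey}]\label{lem:wolsey}
Let $f$ be a nonzero, integer-valued, nondecreasing submodular function on the subsets of $\cV$, with $f(\emptyset)=0$. Start from the empty set and repeatedly add an element of largest marginal gain until the value $f(\cV)$ is reached. The resulting set is at most $1+\ln\max_jf(\{j\})$ times as large as a smallest set with that value. \fin
\end{lemma}

\begin{lemma}[\cite{DS}]\label{lem:ds}
For every $\varepsilon\in(0,1)$, it is NP-hard to approximate minimum set cover within a factor $(1-\varepsilon)\ln N$, where $N$ is the size of the instance. \fin
\end{lemma}

\section{Main Results}\label{sec:main}

We first determine the rank for numerical couplings, and then specialize to patterns. The placement algorithm and its analysis come last.

A \emph{chain} is a sequence of sets $S_0\subseteq S_1\subseteq\cdots\subseteq S_K=\cV$. Its \emph{value} is
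\begin{equation}\label{eq:value}
n-|S_0|+\sum_{t=0}^{K-1}\rank\begin{bmatrix}A[\cV\setminus S_{t+1},S_t]\\ C[\,\cdot\,,S_t]\end{bmatrix}.
\end{equation}
Let $\rho_K(A,C)$ be the smallest value of a chain. The value counts linear conditions on $x_0$ that keep each $x_t$ supported on $S_t$ and all outputs equal to zero.

We compare~\eqref{eq:system} with an arbitrary \emph{memory law} at the nodes,
\begin{equation}\label{eq:memory}
\sum_{s=0}^{t}(T_i)_{ts}\,x^i_s=(Ax_{t-1})_i\qquad(i\in\cV,\ 1\le t\le K-1),
\end{equation}
where each $T_i$ is an invertible lower triangular $K\times K$ matrix. System~\eqref{eq:system} is the case $T_i=\gamma_i^{-1}L(\alpha_i)$.

\begin{theorem}\label{thm:rank}
For all real matrices $A$ and $C$ and every $K\ge1$, the following hold.
\begin{enumerate}
\item[(i)] Under every memory law~\eqref{eq:memory}, the map $x_0\mapsto(y_0,\ldots,y_{K-1})$ has rank at most $\rho_K(A,C)$.
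\item[(ii)] For almost every $(\alpha,\gamma)$, system~\eqref{eq:system} satisfies
\[
\rank\cO_K=\rho_K(A,C).
\]
For each fixed step $h>0$ with $h\ne1$, the same equality holds with $\gamma_i=h^{\alpha_i}$ for almost every $\alpha$.
\item[(iii)] For rational $A$ and $C$, the number $\rho_K(A,C)$ can be computed deterministically in time polynomial in $K$ and their encoding length. \fin
\end{enumerate}
\end{theorem}

A memory law has quadratically many free coefficients per node, whereas~\eqref{eq:system} has two. The following lemma shows that two suffice, whatever linear system surrounds the node.

\begin{lemma}\label{lem:replace}
Let $M,U,W$ be real matrices of compatible sizes, and let $T^\circ$ be a real lower triangular $K\times K$ matrix. There are real numbers $c$ and $a$ such that
\[
\rank\big(M+c\,UL(a)W\big)\ge\rank\big(M+UT^\circ W\big).
\]
\fin
\end{lemma}

\begin{IEEEproof}
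We express the relevant minor as a sum over the bases of a family of vectors. We then show that the greedy basis contributes a monomial in $(c,a)$ that no other basis can cancel.

\emph{Step 1: reduction to $K\times K$ matrices.} The case of rank zero is trivial. Otherwise, by passing to a largest nonsingular submatrix, we may assume that $M+UT^\circ W$ is square and nonsingular. Then $[M\ \ U]$ has full row rank, so its kernel has dimension $K$. Let the columns of $\left[\begin{smallmatrix}F\\Q\end{smallmatrix}\right]$ be a basis of this kernel, with $Q$ of size $K\times K$, and put $P=WF$.

For any $T$, we have $(M+UTW)x=0$ exactly when $(x,TWx)=(F\xi,Q\xi)$ for some $\xi$. This means that $x=F\xi$ and $(Q-TP)\xi=0$. In this situation $x=0$ forces $Q\xi=0$, and hence $\xi=0$. Therefore $M+UTW$ is nonsingular exactly when $Q-TP$ is. It remains to show that $\det(Q-cL(a)P)$ is a nonzero polynomial in $(c,a)$.

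\emph{Step 2: expansion.} Let $p_0,\ldots,p_{K-1}$ and $q_0,\ldots,q_{K-1}$ be the rows of $P$ and $Q$, regarded as $2K$ labelled vectors. A \emph{basis} is a linearly independent set $B$ of $K$ of them. Put
\[
I_B=\{t:q_t\notin B\},\qquad H_B=\{t:p_t\in B\},
\]
so that $|I_B|=|H_B|$. The Cauchy--Binet formula applied to $[\mathbb I_K\ \ {-T}]\left[\begin{smallmatrix}Q\\P\end{smallmatrix}\right]$ gives
\begin{equation}\label{eq:CB}
\det(Q-TP)=\sum_{B\text{ a basis}}b_B\det T[I_B,H_B],
\end{equation}
where the numbers $b_B$ are nonzero and do not depend on $T$.

Let $E_t=\{p_s,q_s:s\le t\}$, with $E_{-1}=\emptyset$. Then
\begin{equation}\label{eq:count}
|H_B\cap[0,t]|-|I_B\cap[0,t]|=|B\cap E_t|-(t+1).
\end{equation}
Summing over $t$ gives
\begin{equation}\label{eq:degree}
d(B):=\sum_{i\in I_B}i-\sum_{j\in H_B}j=\sum_{t=0}^{K-1}\big(|B\cap E_t|-t-1\big).
\end{equation}
The polynomial $\psi(a,m)$ has degree $m$ and leading coefficient $(-1)^m/m!$. So, for $T=cL(a)$, the term of $B$ in~\eqref{eq:CB} is $c^{|H_B|}$ times a polynomial in $a$ of degree at most $d(B)$. Its coefficient of $c^{|H_B|}a^{d(B)}$ is
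\begin{equation}\label{eq:lead}
(-1)^{d(B)}\,b_B\det[1/(i-j)!]_{i\in I_B,\,j\in H_B}.
\end{equation}

\emph{Step 3: the greedy basis.} Since $\det(Q-T^\circ P)\ne0$, some basis $B^\circ$ has $\det T^\circ[I_{B^\circ},H_{B^\circ}]\ne0$. The rows of $T^\circ$ with index at most $t$ are supported on the columns with index at most $t$. Hence $(I_{B^\circ},H_{B^\circ})$ satisfies~\eqref{eq:polya}.

Scan the vectors in the order $p_0,q_0,p_1,q_1,\ldots$, and keep each one that is not in the span of its predecessors. This gives a basis $B^*$, and every basis $B$ satisfies
\begin{equation}\label{eq:greedy}
|B\cap E_t|\le\rank E_t=|B^*\cap E_t|\qquad\text{for all }t.
\end{equation}
Taking $B=B^\circ$ and using~\eqref{eq:count}, we see that $(I_{B^*},H_{B^*})$ satisfies~\eqref{eq:polya}. By Lemma~\ref{lem:polya}, the coefficient~\eqref{eq:lead} is nonzero for $B^*$.

\emph{Step 4: no cancellation.} Suppose that the term of a basis $B$ contains the monomial $c^{|H_{B^*}|}a^{d(B^*)}$. Then $|H_B|=|H_{B^*}|$ and $d(B)\ge d(B^*)$. By~\eqref{eq:degree}, equality holds in~\eqref{eq:greedy} for all $t$. In particular, $B\cap E_{t-1}$ spans $E_{t-1}$. If $p_t\in B$, then $p_t$ is therefore outside the span of $E_{t-1}$, and so $p_t\in B^*$. Thus $H_B\subseteq H_{B^*}$, and these sets are equal because they have the same size. Equality in~\eqref{eq:greedy} also shows that $B$ and $B^*$ contain equally many members of each pair $\{p_t,q_t\}$. Hence $B=B^*$, and the monomial has a nonzero coefficient in $\det(Q-cL(a)P)$.
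\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rank}]
Regard~\eqref{eq:memory}, together with $Cx_t=0$ for $0\le t\le K-1$, as a homogeneous linear system in the $nK$ unknowns $x^i_t$. Its columns are indexed by the pairs $(i,t)$ with $0\le t\le K-1$. Its row set $\mathcal R$ consists of the dynamic rows $(i,t)$ with $1\le t\le K-1$ and the output rows. Its matrix has the form
\[
M(T)=M_0+\sum_{i=1}^nU_iT_iW_i .
\]
Here $M_0$ contains the copies of $-A$ and $C$, and the zero-one matrices $U_i,W_i$ place rows $1,\ldots,K-1$ of $T_i$ in the rows and columns of state $i$. When the $T_i$ are invertible, $x_0$ determines the trajectory. In that case, the map in~(i) has rank $n-\dim\ker M(T)$.

First let the entries of the $T_i$ on and below the diagonal be distinct indeterminates, and apply Lemma~\ref{lem:mixed} with $\Theta=M(T)-M_0$. Suppose that $\Theta[R,X]=0$. Let $k_i$ be the least $t$ with $(i,t)\in X$, or $K$ if there is none. Then $R$ contains no dynamic row $(i,t)$ with $t\ge k_i$. The quantity maximized in Lemma~\ref{lem:mixed} does not decrease when a row is added to $R$ or a column to $X$. We may therefore assume that
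\[
X=\{(i,t):k_i\le t\le K-1\},\qquad \mathcal R\setminus R=\{(i,t):\max(1,k_i)\le t\le K-1\}.
\]
Every pair of this form satisfies $\Theta[R,X]=0$. These pairs correspond to the chains through $S_t=\{i:k_i\le t\}$. For such a pair, $|X|-|\mathcal R\setminus R|=|S_0|$. Moreover, after grouping its columns by time, $M_0[R,X]$ is block diagonal, and its blocks are the matrices in~\eqref{eq:value} up to the signs of rows. Consequently
\begin{equation}\label{eq:nullity}
\dim\ker M(T)=n-\rho_K(A,C)
\end{equation}
for indeterminate $T$. Lemma~\ref{lem:mixed} now gives~(iii). Substituting real values cannot increase the rank of $M(T)$, which gives~(i).

For~(ii), choose real lower triangular $T_1,\ldots,T_n$ satisfying~\eqref{eq:nullity}. By Lemma~\ref{lem:replace}, we can replace $T_1$ by some $c_1L(a_1)$ without lowering the rank of $M(T)$, keeping the other blocks fixed. Do the same for $T_2,\ldots,T_n$ in turn. It follows that some minor of order $nK-n+\rho_K(A,C)$ of
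\[
M\big(c_1L(\alpha_1),\ldots,c_nL(\alpha_n)\big)
\]
is a nonzero polynomial $\Phi(c,\alpha)$. Together with~(i), this gives $\rank\cO_K=\rho_K(A,C)$ whenever $\Phi(\gamma_1^{-1},\ldots,\gamma_n^{-1},\alpha)\ne0$. This condition holds for almost all positive $(\alpha,\gamma)$.

If $h\ne1$, the functions $\prod_i\alpha_i^{r_i}h^{-s_i\alpha_i}$ are linearly independent for distinct pairs $(r,s)$ of nonnegative integer vectors. Hence $\Phi(h^{-\alpha_1},\ldots,h^{-\alpha_n},\alpha)$ is a nonzero real-analytic function of $\alpha$, and its zero set has measure zero.
\end{IEEEproof}

For patterns, the formula becomes a maximum flow.

\begin{theorem}\label{thm:flow}
Let $\bar A$ be any pattern, let $K\ge1$, and take $\Gamma=\mathbb I_n$ and $C=\IJ$.
\begin{enumerate}
\item[(i)] For every $\alpha$ and every realization, $\rank\cO_K\le\lambda_K(\cJ)$.
\item[(ii)] There is a nonzero polynomial $\pi$ with rational coefficients such that, whenever $\pi(\alpha)\ne0$, almost every realization has $\rank\cO_K=\lambda_K(\cJ)$.
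\item[(iii)] If $\bar A$ is symmetric, then (ii) also holds within the symmetric realizations.
\end{enumerate}
In particular, for almost every $\alpha$, including every $\alpha$ whose coordinates are algebraically independent over $\mathbb Q$, the pair $(\bar A,\cJ)$ is structurally $K$-observable if and only if $\lambda_K(\cJ)=n$. \fin
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: every realization satisfies $\rho_K(A,\IJ)\le\lambda_K(\cJ)$.} Let $Z$ be a smallest separator. Let $Y$ be the set of vertices of $\cD_K$ that can be reached from $\cV\times\{0\}$ by a path disjoint from $Z$. Let $m_v$ and $z_v$ be the numbers of copies of the state $v$ in $Y$ and $Z$, respectively. Then $m_j=0$ for $j\in\cJ$. The set $Y\cup Z$ contains $\cV\times\{0\}$ and every successor of a vertex of $Y$. This has two consequences.
\begin{enumerate}
\item[(a)] If $m_u<K$, then $z_u\ge1$, because the earliest copy of $u$ outside $Y$ lies in $Z$.
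\item[(b)] If $(v,u)\in\cE$, then $m_v\le m_u+z_u$, because $Y\cup Z$ contains $(u,0)$ and at least $m_v-1$ later copies of $u$.
\end{enumerate}
Consider the chain $S_t=\{v:m_v\ge K-t\}$. For $t<K$, the set $S_t$ avoids $\cJ$, so the output blocks in~\eqref{eq:value} vanish. Bound each remaining rank by the number of nonzero rows. If $u$ indexes a nonzero row of $A[\cV\setminus S_{t+1},S_t]$, then some edge $(v,u)$ satisfies
\[
m_u+2\le K-t\le m_v\le m_u+z_u ,
\]
where the last inequality is~(b). A state with $m_u=K$ thus contributes nothing to~\eqref{eq:value}. Any other state contributes one to $n-|S_0|$ and, by~(a), at most $z_u-1$ nonzero rows in total. The value of the chain is therefore at most $\sum_uz_u=\lambda_K(\cJ)$. With Theorem~\ref{thm:rank}(i), this proves~(i).

\emph{Step 2: some realization attains equality.} For disjoint $R,S\subseteq\cV$, the free entries of $\bar A[R,S]$ are independent parameters. This remains true within the symmetric realizations. We can thus choose a realization $A^\circ$, symmetric in case~(iii), such that for all disjoint $R,S$ the rank of $A^\circ[R,S]$ is the largest size of a matching from $S$ to $R$.

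Fix a chain. For $A^\circ$, the rank with index $t$ in~\eqref{eq:value} equals
\[
|S_t\cap\cJ|+\nu_t,\qquad \nu_t=\rank A^\circ[\cV\setminus S_{t+1},S_t\setminus\cJ].
\]
By K\"onig's theorem, $\nu_t$ vertices cover all edges of $\cD_K$ from $(S_t\setminus\cJ)\times\{t\}$ to $(\cV\setminus S_{t+1})\times\{t+1\}$. Let $Z$ be the union of these covers, the sets $(S_t\cap\cJ)\times\{t\}$ for $t<K$, and $(\cV\setminus S_0)\times\{0\}$. Its size is at most the value of the chain.

Consider a path from $\cV\times\{0\}$ to a copy of a sensor, and the region $\{(v,t):v\in S_t\}$. If the path starts outside this region, it starts in $Z$. If it stays inside, it ends in $Z$. Otherwise it uses an edge that leaves the region, and one end of that edge is in $Z$. So $Z$ is a separator, and $\rho_K(A^\circ,\IJ)=\lambda_K(\cJ)$.

\emph{Step 3: genericity.} By Theorem~\ref{thm:rank}(ii), there are positive $\alpha$ and $\gamma$ for which the realization $\Gamma A^\circ$, with unit gains, has $\rank\cO_K=\lambda_K(\cJ)$. In case~(iii), substitute $x_k=\Gamma^{1/2}\tilde x_k$. This replaces $\Gamma A^\circ$ by the symmetric realization $\Gamma^{1/2}A^\circ\Gamma^{1/2}$ and only rescales the outputs, so the rank is unchanged.

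In either case, some minor of $\cO_K$ of order $\lambda_K(\cJ)$ is a nonzero polynomial in the free entries, with coefficients in $\mathbb Q[\alpha]$. Let $\pi$ be one of its nonzero coefficients. If $\pi(\alpha)\ne0$, the minor is nonzero for almost all values of the free entries.
\end{IEEEproof}

Congestion disappears once there are $n$ samples, and only accessibility remains.

\begin{corollary}\label{cor:long}
Let $K\ge n$. In both $\mathcal P_1$ and $\mathcal P_2$, a set $\cJ$ is feasible if and only if it meets every terminal SCC of $\cD$. \fin
\end{corollary}

\begin{IEEEproof}
Feasibility means $\rho_K(A,\IJ)=n$, where for $\mathcal P_1$ we take $A=A^\circ$ from the preceding proof. If a terminal SCC $S$ avoids $\cJ$, the chain with $S_0=\cdots=S_{K-1}=S$ has value $n-|S|<n$.

Otherwise every state has a path to $\cJ$. A chain with $S_0=\emptyset$ has value at least $n$, so suppose that $S_0\ne\emptyset$. At most $n-|S_0|$ of the $K$ inclusions are strict. Whenever $S_t=S_{t+1}$, the set $S_t$ contains a sensor or has an outgoing edge, so the corresponding rank in~\eqref{eq:value} is positive. The value is thus at least $(n-|S_0|)+K-(n-|S_0|)\ge n$.
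\end{IEEEproof}

Algorithm~\ref{alg:place} combines these criteria with greedy selection, which was used for fully specified fractional-order systems in~\cite{Xue,Gupta}. Here it needs no values of the orders or gains. For $\mathcal P_1$, it uses only flow computations.

\begin{algorithm}[h]
\small
\KwIn{$K$, and a pattern $\bar A$ (for $\mathcal P_1$) or a rational matrix $A$ (for $\mathcal P_2$)}
\KwOut{A feasible set $\cJ$ of dedicated sensors}
\textbf{Step 1.} If $K\ge n$, return one state from each terminal SCC of $\cD$.

\textbf{Step 2.} Let $f(\cJ)=\lambda_K(\cJ)$ for $\mathcal P_1$, and $f(\cJ)=\rho_K(A,\IJ)$ for $\mathcal P_2$. Set $\cJ=\emptyset$.

\textbf{Step 3.} While $f(\cJ)<n$, add to $\cJ$ a state $j$ that maximizes $f(\cJ\cup\{j\})$.

\textbf{Step 4.} Return $\cJ$.
\caption{Dedicated sensor placement for $K$ samples}
\label{alg:place}
\end{algorithm}

\begin{theorem}\label{thm:alg}
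For both $\mathcal P_1$ and $\mathcal P_2$, Algorithm~\ref{alg:place} returns a feasible set in deterministic polynomial time. The set is minimum if $K\ge n$, and is within a factor $1+\ln K$ of the minimum otherwise. For $\mathcal P_1$ with $K<n$, the algorithm uses $O(n^2K^2(n+|\cE|))$ operations. \fin
\end{theorem}

\begin{IEEEproof}
Corollary~\ref{cor:long} covers $K\ge n$, so let $K<n$. By Theorems~\ref{thm:rank} and~\ref{thm:flow}, a set $\cJ$ is feasible exactly when $f(\cJ)=n$. There are finitely many sets $\cJ$, so a single choice of parameters gives $f(\cJ)=\rank\cO_K$ for all of them. Thus $f(\cJ)$ is the dimension of a sum of subspaces indexed by $\cJ$, each of dimension at most $K$. Such a function is nondecreasing and submodular, and $f(\cV)=n$ because $G_0=\mathbb I_n$. Lemma~\ref{lem:wolsey} gives the factor.

There are at most $n^2$ evaluations of $f$. For $\mathcal P_2$, each takes polynomial time by Theorem~\ref{thm:rank}(iii). For $\mathcal P_1$, adding a sensor raises the current maximum flow by at most $K$. Each evaluation therefore needs at most $K+1$ searches for an augmenting path, in a network with $O(K(n+|\cE|))$ edges.
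\end{IEEEproof}

As a function of $n$, this guarantee has the best possible leading constant.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$. Unless P${}={}$NP, no polynomial-time algorithm approximates $\mathcal P_1$ within a factor $(1-\varepsilon)\ln n$ for all large $n$. This holds even when $\cD$ is acyclic, all its paths have at most two edges, and $n/2<K<n$. \fin
\end{theorem}

\begin{IEEEproof}
Fix an integer $q\ge1$ with $(1+1/q)^2(1-\varepsilon)<1-\varepsilon/2$. Take a set cover instance of size $N$, with $\ell$ elements, $m$ sets and optimum $\tau$. Covers with fewer than $q$ sets can be found by enumeration, so assume that $\tau\ge q$.

Create a hub $o$, one state for each set, $q\ell$ auxiliary states, and $q$ copies of each element. Each set state and each auxiliary state has an edge to $o$. Each copy of an element has an edge to every set that contains the element. Then $n=2q\ell+m+1$. Put $K=q\ell+m+1$, which is the number of states other than the copies of elements. The stated restrictions hold.

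\emph{A cover gives a placement.} Put sensors at $o$ and at the sets of an optimal cover. Assign each copy of an element to a chosen set that contains it, and assign all other unmeasured states to $o$. This partitions $\cV$ into stars, each with a measured center and at most $K-1$ leaves. In $\cD_K$, each center is measured at time $0$, and its $r$th leaf waits until time $r-1$ and enters the center at time $r$. These $n$ paths are disjoint. By Theorem~\ref{thm:flow}, the optimum of $\mathcal P_1$ is at most $\tau+1\le(1+1/q)\tau$.

\emph{A placement gives a cover.} Let $\cJ$ be feasible, so that $\lambda_K(\cJ)=n$. No edge leaves $o$, so $o\in\cJ$. Let $u$ be the number of elements not covered by the sets in $\cJ$. Let $S$ consist of $o$ and the unmeasured states among the sets, the auxiliary states and the copies of uncovered elements. Then
\[
|S|\ge K+qu-(|\cJ|-1).
\]
No edge leaves $S$, and $o$ is its only sensor. The disjoint paths from $S\times\{0\}$ must end at distinct copies of $o$, so $|S|\le K$. Hence $qu\le|\cJ|-1$. Adding one set for each uncovered element gives a cover of size at most $(1+1/q)|\cJ|$.

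An algorithm with factor $(1-\varepsilon)\ln n$ would thus approximate set cover within $(1+1/q)^2(1-\varepsilon)\ln n$. Since $n=O(N)$, this is at most $(1-\varepsilon/2)\ln N$ for large $N$. Lemma~\ref{lem:ds} then gives P${}={}$NP.
\end{IEEEproof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:examples}

Both examples use the series $X_v(z)=\sum_kx^v_kz^k$. In these terms,~\eqref{eq:system} reads
\[
X_v=\varphi_v\Big(x^v_0+\gamma_vz\sum_uA_{vu}X_u\Big),\qquad
\varphi_v=(1-z)^{-\alpha_v}=1+\alpha_vz+\tfrac12\alpha_v(\alpha_v+1)z^2+\cdots .
\]

\emph{The role of the orders.} Consider six states with the edges
\[
3\to1,\qquad 4\to2,\qquad 5\to1,\qquad 5\to2,\qquad 6\to5,
\]
with unit gains and $K=3$. States $1$ and $2$ have no outgoing edges, so they must be measured. For $\cJ=\{1,2\}$, the digraph $\cD_3$ contains the disjoint paths
\begin{gather*}
(1,0),\qquad (2,0),\qquad (5,0)\to(1,1),\qquad (4,0)\to(2,1),\\
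(3,0)\to(3,1)\to(1,2),\qquad (6,0)\to(5,1)\to(2,2).
\end{gather*}
So two sensors solve $\mathcal P_1$. Note that state $5$ passes information to both sensors. The states cannot be partitioned into two trees of at most three states directed towards the sensors, so a partition into such trees would miss this solution.

To check the conclusion directly, divide the two outputs by $\varphi_1$ and $\varphi_2$, which preserves $\det\cO_3$. After eliminating $x_0^1$ and $x_0^2$, we find
\[
\det\cO_3=\pm\det\begin{bmatrix}
A_{13}&0&A_{15}&0\\
\alpha_3A_{13}&0&\alpha_5A_{15}&A_{15}A_{56}\\
0&A_{24}&A_{25}&0\\
0&\alpha_4A_{24}&\alpha_5A_{25}&A_{25}A_{56}
\end{bmatrix}
=\pm A_{13}A_{24}A_{15}A_{25}A_{56}\,(\alpha_3-\alpha_4).
\]
The exceptional orders are exactly those with $\alpha_3=\alpha_4$. Hence Theorems~\ref{thm:rank}(ii) and~\ref{thm:flow}(ii) do not extend to all orders.

\emph{The role of the gains.} Take a state $o$ and, for $i=1,2$, states $p_i,q_i,r_i,s_i$. Let the edges be $s_i\to r_i$, $r_i\to p_i$, $r_i\to q_i$ and $r_i\to o$, all of weight one. Measure $x^o$, $x^{p_1}+x^{q_1}$ and $x^{p_2}+x^{q_2}$, and let $K=3$. The pair $(x_0^{r_i},x_0^{s_i})$ corresponds bijectively to $X_{r_i}$ modulo $z^2$. All nine samples vanish exactly when $x^o_0=0$, $x_0^{q_i}=-x_0^{p_i}$ and, modulo $z^2$,
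\[
X_{r_1}+X_{r_2}\equiv0,\qquad
X_{r_i}\equiv-x_0^{p_i}\frac{\varphi_{p_i}-\varphi_{q_i}}{z(\gamma_{p_i}\varphi_{p_i}+\gamma_{q_i}\varphi_{q_i})}
\equiv-x_0^{p_i}\frac{\alpha_{p_i}-\alpha_{q_i}}{\gamma_{p_i}+\gamma_{q_i}}\,(1+\kappa_iz),
\]
where
\[
\kappa_i=\frac12-\frac{(\alpha_{p_i}-\alpha_{q_i})(\gamma_{p_i}-\gamma_{q_i})}{2(\gamma_{p_i}+\gamma_{q_i})}.
\]
The system is therefore $3$-observable exactly when $\alpha_{p_i}\ne\alpha_{q_i}$ for both $i$ and $\kappa_1\ne\kappa_2$. This holds for almost all $(\alpha,\gamma)$, so $\rho_3(A,C)=9$. With unit gains, however, $\kappa_1=\kappa_2=1/2$ for all orders, and the rank is at most eight. Thus the step $h=1$ must be excluded in Theorem~\ref{thm:rank}(ii).

\section{CONCLUSIONS AND FURTHER RESEARCH}\label{sec:conclusions}

With generic orders and gains, fractional-order memory gives the largest finite-horizon observability rank that any linear memory law at the nodes can give. This rank has an explicit formula for every coupling matrix. For patterns with dedicated sensors it is a maximum flow, and the resulting placement problem has approximation threshold $\ln n$ unless P${}={}$NP.

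Three questions are not settled here. For exceptional orders, our formulas give only upper bounds on the rank. That case includes $\alpha_1=\cdots=\alpha_n=1$, and hence the structural observability index of time-invariant systems. For a fixed coupling matrix with unit gains, the second example shows that a different formula is needed. Finally, rank does not measure conditioning, so an application to noisy recordings would need bounds on the smallest singular value of $\cO_K$.

\end{document}
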